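# Next-Token Training on Shuffled Data as Distillation from Solomonoff Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are often described as approximations of Solomonoff induction because they compress well. Equal code lengths, however, need not mean equal predictions. We prove that shuffling the data closes this gap. Take any dataset of $D$ documents in random order and any computable learner. The learner's excess loss over the Solomonoff prior equals the cumulative Kullback–Leibler divergence between Solomonoff's next-token predictions and its own, up to a factor $1\pm\eta$ and $\tilde O(D^{-1/2}/\eta)$ bits per token. This needs only a mild smoothing of the learner, and nothing is assumed about the origin of the data. For predictions of whole documents, the Rényi disagreement exceeds the excess loss by at most $\tilde O(\sqrt R)$, where $R$ is the area between Solomonoff's own learning curve and its minimum. A construction based on secret sharing shows that this square root is optimal, and that without shuffling the disagreement can be linear.

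## 1 Introduction

LLMs are trained to predict the next token, and their cumulative loss is the length of a code for the data (Delétang et al., 2024). Algorithmic information theory supplies an ideal for both tasks. The Solomonoff prior $M$ codes as well as any computable model up to a constant, and its conditional probabilities define Solomonoff induction (Solomonoff, 1964).

Wan and Mei (2025) propose that LLMs approximate this ideal. They argue that lowering the loss brings a model's probability for the data closer to $M$. They then divide two such approximations to conclude that the model's next-token probabilities approach those of $M$.

The second step does not follow from the first. There are sequences on which a fair coin matches the code length of a universal prior up to a constant, while the two sets of predictions never merge (Hutter and Muchnik, 2007). The classical remedy is to assume a computable source and compare both predictors with it. This shows that they agree only to the extent that both have learned the source. Pretraining takes place while the learning curve is still falling, and there the question is whether a good model makes *the same mistakes* as Solomonoff induction.

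We show that it does, provided the documents are shuffled. On every dataset,

$$
\text{training loss}\ \approx\ \text{Solomonoff's loss}\ +\ \text{divergence from Solomonoff's predictions}.
$$

The first term on the right does not depend on the learner. Lowering the training loss is therefore equivalent, up to an explicit error, to distilling an incomputable teacher that is never consulted (Theorem 2).

For predictions of whole documents we determine the error up to logarithmic factors. The disagreement not accounted for by the loss is at most the square root of the area above the minimum of Solomonoff's learning curve (Theorem 4), and it can be that large (Theorem 7). It follows that different universal machines agree with each other long before they have learned the source. On i.i.d. data they also agree with a Bayesian ensemble of language models.

## 2 Related Works

Solomonoff (1978) bounds the total prediction error of $M$ by the complexity of a computable source. Grau-Moya et al. (2024) train networks on samples from a universal machine, Li and Teng (2026) study the effect of approximation on individual tasks, and Young (2026) models training by a universal mixture of document distributions. Distribution-free regret bounds, such as that of Ebtekar, Hutter and Sutherland (2026), compare losses rather than predictions. Predictions on incomputable data are delicate even for deterministic patterns (Lattimore, Hutter and Gavane, 2011; Bauwens and Kuznetsov, 2026).

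The closest positive result is the principle that two successful *computable* forecasters must agree (Dawid, 1984; Vovk, 1987, 2009). We use Vovk's device of comparing both forecasters with their normalized geometric mean. That argument fails for $M$, as Hutter and Muchnik (2007) and Lattimore and Hutter (2015) show. Our main new ingredient, Lemma 3, restores it for shuffled data.

Freezing a predictor over a block is familiar from prequential coding (Blier and Ollivier, 2018), and Finzi et al. (2026) use the area above the final loss to estimate learned structure. Our lower bounds combine the leftmost-sequence construction of Hutter and Muchnik with Shamir's (1979) secret sharing. One of them uses staggered thresholds like those of Karp, Upfal and Wigderson (1988). Lemma 8 is an effective form of a covering argument of Ryabko (2018), and we claim no novelty for it.

## 3 Preliminaries

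### 3.1 Learners and Shuffled Corpora

Tokens are bits, and logarithms are binary. A document is an element of $\mathcal X=\{0,1\}^n$. A corpus is a concatenation $X=X_1\cdots X_D$ of documents, and $X_{1:t}$ denotes the first $t$ of them. Put $\Lambda=\log(2nD)$. The notation $\tilde O$ hides powers of $\Lambda$.

A random corpus is *exchangeable* if permuting its documents preserves its law. Independent samples from any distribution are exchangeable. So is **any fixed dataset in uniformly random order**.

> **Definition 1 (Learner).** A learner $A$ is a program that, given $n$, $D$ and a string $z$ of fewer than $nD$ tokens, outputs a rational distribution $A(\cdot\mid z)$ for the next token. Probabilities of longer continuations are products of these. Its loss is $\mathcal L(A)=\mathbb E[-\log A(X)]$.

One pass of gradient training with a fixed seed is a learner, and $\mathcal L(A)$ is its expected cumulative training loss. A frozen LLM reading demonstrations in context is also a learner.

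### 3.2 Prefix Kolmogorov Complexity

We write $K$ for prefix complexity. For a learner, $K(A)$ is the length of its shortest prefix program. It counts the training code and the seed, but not weights computed from the data. A function is *enumerable* if it can be computably approximated from below. Standard facts about these notions are in Li and Vitányi (2019).

### 3.3 Solomonoff Prior and Solomonoff Induction

Let $M$ be any universal enumerable semimeasure, with value $1$ at the empty string. Constants, including those in $O(\cdot)$, depend only on the reference machines. We use two standard facts.

**(F1)** Up to a constant factor, $M$ dominates every enumerable semimeasure and every enumerable weight function on strings with total weight at most $1$. In particular, for every string $z$ and token $v$,
$$
M(z)\ge c\,2^{-|z|},\qquad M(zv)\ge c\,M(z)/(|z|+1)^2 .
$$

**(F2)** There are semimeasures $M_p$, enumerable uniformly in a string $p$, with $cM\le M_p\le C\,2^{K(p)}M$. They have the domination property of (F1), with one constant for all $p$, for weights enumerated from $p$ by a fixed algorithm.

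Solomonoff induction predicts the next token $v$ after a context $z$, or the next document $y$ after a sequence $x$ of documents, by
$$
\hat M(v\mid z)=\frac{M(zv)}{M(z0)+M(z1)},\qquad
\hat M_{\rm doc}(y\mid x)=\frac{M(xy)}{\sum_{y'\in\mathcal X}M(xy')}.
$$
Normalization only increases probabilities. Both predictors therefore have loss at most $\mathcal L(M)=\mathbb E[-\log M(X)]$.

Define Solomonoff's *learning curve* and its *area* by
$$
\ell(t)=\mathbb E\log\frac{M(X_{1:t})}{M(X_{1:t+1})},\qquad
R=\sum_{t=0}^{D-1}\Big(\ell(t)-\min_{0\le s<D}\ell(s)\Big).
$$
We always have $R\le\mathcal L(M)\le nD+O(1)$. For i.i.d. documents with law $\mu$, each $\ell(t)$ is at least the entropy $H(\mu)$. In that case $R$ is at most Solomonoff's total error $\mathcal L(M)-DH(\mu)$.

The *excess loss* of a learner is $G=\mathcal L(A)-\mathcal L(M)$. Let
$$
d_\lambda(p\|q)=\frac1{\lambda-1}\log\sum_v p(v)^\lambda q(v)^{1-\lambda}
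$$
be the Rényi divergence, with $d_1$ the Kullback–Leibler divergence. The *disagreements* of $A$ with Solomonoff induction are
$$
\mathrm{Dis}^{\rm tok}_\lambda=\mathbb E\sum_{z}d_\lambda\big(\hat M(\cdot\mid z)\,\|\,A(\cdot\mid z)\big),
$$
$$
\mathrm{Dis}^{\rm doc}_\lambda=\mathbb E\sum_{t=0}^{D-1}d_\lambda\big(\hat M_{\rm doc}(\cdot\mid X_{1:t})\,\|\,A(\cdot\mid X_{1:t})\big),
$$
where $z$ runs over the $nD$ proper prefixes of $X$. The order $1/2$ controls the Hellinger and total variation distances:
$$
d_{1/2}(p\|q)\ \ge\ \|\sqrt p-\sqrt q\|^2\ \ge\ 1-\langle\sqrt p,\sqrt q\rangle^2\ \ge\ \mathrm{TV}(p,q)^2. \tag{1}
$$

## 4 Main Results

### 4.1 The Training Process as Distillation from Solomonoff Induction

> **Theorem 2 (Excess Loss Is Divergence from Solomonoff Induction).** Let $X$ be exchangeable and let $A$ be a learner. Put $\mathcal E=\Lambda\big(\sqrt{nR}+n+K(A)+\Lambda\big)$.
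>
> 1. **Agreement:** $\mathrm{Dis}^{\rm tok}_{1/2}\le G+O(\mathcal E)$.
> 2. **Equivalence:** If all next-token probabilities of $A$ are at least $(2nD)^{-10}$, then for every $\eta\in[1/(nD),1]$,
> $$\big|G-\mathrm{Dis}^{\rm tok}_1\big|\le\eta\,\mathrm{Dis}^{\rm tok}_1+O(\Lambda\mathcal E/\eta).$$

Since $R\le nD+O(1)$, a fixed learner has $\mathcal E/(nD)=\tilde O(D^{-1/2})$ on every dataset. Any learner can be smoothed to meet the condition in part 2 at a total cost of less than one bit.

The idea is that two predictors that disagree can be combined into a better one, while $M$ cannot be improved by much. The difficulty is that the combination involves ratios of values of $M$. It is not enumerable, so universality does not apply to it. It can, however, be enumerated with a little advice that depends on the history.

A *document predictor* $Q$ assigns a distribution $Q(\cdot\mid x)$ on $\mathcal X$ to each history $x$ of fewer than $D$ documents. Its loss is defined as for learners. Call $Q$ *$(\kappa,h)$-describable* if some program $p$ with $K(p)\le\kappa$ specifies $n,D,h$ and enumerates numbers $S(y\mid x,a)\ge0$, for $a\in\{0,1\}^h$, such that:

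- $\sum_yS(y\mid x,a)\le1$ for all $x$ and $a$;
- for each $x$ there is an $a$ with $S(y\mid x,a)\ge e^{-1/D}Q(y\mid x)$ for all $y$.

> **Lemma 3 (Advice Hardly Helps on Shuffled Data).** If $X$ is exchangeable and $Q$ is $(\kappa,h)$-describable with $h\ge\Lambda$, then
> $$\mathcal L(Q)\ge\mathcal L(M)-O\big(\sqrt{Rh\Lambda}+(\kappa+h)\Lambda\big).$$

Paying for the advice at every document would cost $hD$ bits. Under exchangeability, a prediction made for the next document is equally good for every later one, so one payment serves a whole block. The proof is in Appendix B.

**Proof of Theorem 2.** We may assume that $\mathcal L(A)$ is finite. Fix a rational $\lambda\in[1/2,3/2]$ with $\lambda\ne1$ and $K(\lambda)=O(\Lambda)$. We use $\lambda>1$ only in part 2, where $A$ is positive. Define
$$
Q(v\mid z)=\frac{M(zv)^\lambda A(v\mid z)^{1-\lambda}}{\sum_{v'}M(zv')^\lambda A(v'\mid z)^{1-\lambda}},
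$$
and multiply these probabilities to obtain a document predictor.

*The loss of $Q$.* At each context,
$$
-\log Q(v\mid z)=-\lambda\log\hat M(v\mid z)-(1-\lambda)\log A(v\mid z)+(\lambda-1)\,d_\lambda\big(\hat M(\cdot\mid z)\|A(\cdot\mid z)\big). \tag{2}
$$
Sum along $X$ and take expectations. Since $\hat M$ has loss at most $\mathcal L(M)$,
$$
\mathcal L(Q)\le\mathcal L(M)+(\lambda-1)\big(\mathrm{Dis}^{\rm tok}_\lambda-G\big). \tag{3}
$$

*A description of $Q$.* Put $\zeta=1/(2nD)$ and fix a history $x$. For each string $u$ with $1\le|u|\le n$, let $a_u$ be the least integer such that $M(xu)>(1+\zeta)^{-a_u}$. By (F1), $1\le a_u\le O((nD)^2)$.

Each $a_u$ can be approximated from above. The single number $\sum_ua_u$ therefore determines all of them: run the approximations until their sum reaches it. This number is our advice, and it has $h=n+O(\Lambda)$ bits.

Define $S$ as we defined $Q$, with $(1+\zeta)^{-a_u}$ in place of $M(xu)$. If the advised sum is never reached, $S$ is zero. With correct advice, each token probability is at least $(1+\zeta)^{-2}$ times that of $Q$. Hence $S\ge(1+\zeta)^{-2n}Q\ge e^{-1/D}Q$ on documents.

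Thus $Q$ is $(K(A)+O(\Lambda),\,n+O(\Lambda))$-describable. Lemma 3 and (3) give
$$
(1-\lambda)\big(\mathrm{Dis}^{\rm tok}_\lambda-G\big)\le O(\mathcal E). \tag{4}
$$
Taking $\lambda=1/2$ proves part 1.

*Passing to order one.* At a fixed context, let $Y=\ln\big(\hat M(v\mid z)/A(v\mid z)\big)$ with $v\sim\hat M(\cdot\mid z)$. By (F1) and the hypothesis of part 2, $|Y|\le B$ for an integer $B=O(\Lambda)$.

Every real $y$ satisfies $e^{-y}-1+y\ge y^2/(2+|y|)$. Since $\mathbb Ee^{-Y}=1$, it follows that $\mathbb EY^2\le(2+B)\,\mathbb EY$. For $|\theta|\le1/B$ we also have
$$
\ln\mathbb Ee^{\theta Y}\le\theta\,\mathbb EY+\theta^2\,\mathbb EY^2 .
$$
Put $\delta=1/\lceil(2+B)/\eta\rceil$, so that $K(\delta)=O(\Lambda)$. Taking $\theta=\pm\delta$ yields
$$
d_{1+\delta}\le(1+\eta)d_1,\qquad d_{1-\delta}\ge(1-\eta)d_1 .
$$
Now apply (4) with $\lambda=1-\delta$ and $\lambda=1+\delta$:
$$
(1-\eta)\,\mathrm{Dis}^{\rm tok}_1-O(\mathcal E/\delta)\ \le\ G\ \le\ (1+\eta)\,\mathrm{Dis}^{\rm tok}_1+O(\mathcal E/\delta).
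$$
Since $1/\delta=O(\Lambda/\eta)$, part 2 follows. ∎

> **Takeaway 1.** On any shuffled dataset, the next-token loss is a distillation loss with Solomonoff induction as the teacher, up to a term that is the same for all learners and a small error.

### 4.2 The Inference Process and a Square-Root Law

When predictions of whole documents are compared, the document length enters the error only through a logarithm.

> **Theorem 4 (Square-Root Law).** For every exchangeable corpus and every learner,
> $$\mathrm{Dis}^{\rm doc}_{1/2}\le G+O\big(\Lambda(\sqrt R+K(A)+\Lambda)\big).$$

**Proof.** Assume that $\mathcal L(A)$ is finite. Put
$$
W(x,y)=\sqrt{M(xy)A(y\mid x)},\qquad Z(x)=\sum_{y\in\mathcal X}W(x,y),\qquad Q(y\mid x)=\frac{W(x,y)}{Z(x)}.
$$
Identity (2), applied to documents with $\lambda=1/2$, gives
$$
\mathcal L(Q)\le\mathcal L(M)-\tfrac12\big(\mathrm{Dis}^{\rm doc}_{1/2}-G\big).
$$

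The function $W$ is enumerable, so only the normalizer needs advice. By (F1) and Cauchy–Schwarz, $2^{-O(nD)}\le Z(x)\le1$. Let $a$ be the largest integer with $Z(x)\le(1+1/D)^{-a}$. Then $0\le a\le O(nD^2)$, so $a$ has $O(\Lambda)$ bits.

Enumerate $S(y\mid x,a)=(1+1/D)^aW(x,y)$, stopping before any step that would take the sum over $y$ above $1$. With correct advice this never happens, and $S\ge Q/(1+1/D)\ge e^{-1/D}Q$.

Thus $Q$ is $(K(A)+O(\Lambda),\,O(\Lambda))$-describable, and Lemma 3 completes the proof. ∎

For i.i.d. data, the classical comparison through the source bounds the squared Hellinger disagreement by a multiple of the two predictors' total errors. Theorem 4 is much stronger. Suppose that Solomonoff's total error follows a scaling law $D^\gamma$, with $n$ polynomial in $D$. A fixed learner then has disagreement at most $G+\tilde O(D^{\gamma/2})$, where the classical bound gives $O(G+D^\gamma)$.

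### 4.3 Explaining Agreement Between Different Predictors

Call a rational distribution $P$ on $\mathcal X$ a *model*. A model sees one document at a time. The Bayesian ensemble of all models is
$$
\xi(x_1\cdots x_t)=\sum_P2^{-K(P)}\prod_{i\le t}P(x_i).
$$
It weights each model by its size and its training loss. We normalize its predictions as we did those of $M$.

> **Corollary 5 (Universal Predictors Share Their Mistakes).** We have $\mathrm{Dis}^{\rm doc}_{1/2}=O(\Lambda\sqrt R+\Lambda^2)$ when $A$ is replaced by either of the following:
>
> 1. any other fixed Solomonoff prior, on every exchangeable corpus;
> 2. the ensemble $\xi$, on i.i.d. documents from any distribution, computable or not.

**Proof.** Let $\nu$ be the other prior or the ensemble. It is enumerable and is at least $2^{-O(nD)}$ on sequences of at most $D$ documents. Repeat the proof of Theorem 4 with $W(x,y)=\sqrt{M(xy)\nu(xy)}$.

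Normalization only lowers the loss of $\nu$, so the conclusion holds with $G=\mathbb E\log(M(X)/\nu(X))$. This is $O(1)$ in the first case by universality, and at most $O(\Lambda)$ in the second by Lemma 8. ∎

Restricting $\xi$ to programs of length at most $s$ that halt within $s$ steps gives a finite, computable ensemble. For fixed $n$ and $D$ there are finitely many histories. Part 2 therefore holds for these ensembles for all sufficiently large $s$, uniformly in the source.

> **Takeaway 2.** The choice of universal machine stops affecting predictions long before the source has been learned.

### 4.4 Selected Examples and Selected Tokens

Wan and Mei select demonstrations on which the model has low confidence. Our theorems hold for every fixed dataset, so they apply to demonstrations chosen by any rule, provided these are then shuffled. The equivalence can also be restricted to the tokens of interest.

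> **Corollary 6 (Selected Tokens).** Let $T$ be a decidable set of contexts, and count its program in $K(A)$. Let $G_T$ be the expected loss of $A$ minus that of $\hat M$, summed over contexts in $T$. Theorem 2 holds with $G_T$ in place of $G$ and with the disagreements summed only over $T$.

**Proof.** Use the predictor $Q$ of Theorem 2 on $T$, and $\hat M$ elsewhere. The same advice describes it. Summing (2) over $T$ gives (3) for the restricted quantities, and the rest of the proof is unchanged. ∎

For example, $T$ can be the answer positions of a few-shot prompt, the last tenth of a training run, or the contexts at which the learner is unsure.

## 5 Lower Bounds

> **Theorem 7 (The Square Root and the Shuffle Are Necessary).** There are a Solomonoff prior $M'$ and a constant $c>0$ with the following property. In each case below, there are a fixed dataset and a learner with $K(A)=O(\Lambda)$ and $G\le0$, all quantities being defined from $M'$.
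>
> **(a)** For all $4\le k\le D$, the shuffled dataset has $n=O(k\log D)$, $R=O(k^2\log D)$ and $\mathrm{Dis}^{\rm doc}_{1/2}\ge ck$.
>
> **(b)** For all $g,\rho\ge2$, the shuffled dataset has $D=\Theta(g^3\log g)$, $n=\Theta(\rho\log D)$ and $\mathrm{Dis}^{\rm tok}_{1/2}\ge c\,nD^{1/3}/\log^{4/3}D$.
>
> **(c)** For all $D\ge4$ and $\rho\ge\log D$, the dataset in a fixed order has $n=\Theta(\rho)$ and $\mathrm{Dis}^{\rm tok}_{1/2}\ge c\,nD$.

Part (a) matches Theorem 4 up to logarithmic factors. Part (c) shows that Theorem 2 fails without shuffling.

### 5.1 Setup

A *design* $e$ is one of the three cases together with its parameters. Give the designs computable prefix-free tags $\tau_e$, of length logarithmic in the parameters. Every document of design $e$ begins with $\tau_e$.

The dataset encodes a secret $w\in\{0,1\}^k$. Documents are grouped into classes of $L$ documents each. Let $\mathbb F$ be the smallest field of characteristic two with more than $L$ elements. Index the documents of each class by $L$ fixed nonzero points $\alpha\in\mathbb F$.

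Each bit $w_j$ is assigned a class and a threshold $m_j\le L$. It also has a polynomial $f_j$ of degree less than $m_j$, with $f_j(0)=w_j$. A document lists the tag, its class, its point $\alpha$, and the values $f_j(\alpha)$ for the bits of its class in increasing order of $j$.

Write $\theta$ for $w$ together with the remaining coefficients. Let $A=A_e$ be the law of the corpus when $\theta$ is uniform and the order is as the design prescribes. Its conditional probabilities, taken uniform off its support, form a learner with $K(A)=O(\Lambda)$.

Under $A$, the polynomials are independent of each other and of the order. Fewer than $m_j$ values of $f_j$ reveal nothing about $w_j$. Given $m_j-1$ values, the value at a new point has exactly two possibilities, one for each value of $w_j$.

In cases (b) and (c), the *block* following a prefix is the next token. In case (a), we consider only prefixes ending with a class field, and the block is the rest of that document. A prefix $z$ with $A(z)>0$ *exposes* bit $j$ if, under $A$ conditioned on $z$:

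- the bits $w_1,\dots,w_{j-1}$ are determined;
- the string $w_j\cdots w_k$ is uniform;
- the next block determines $w_j$.

For each $j$, the exposing prefixes form a decidable prefix-free set. For $j\ge2$ they all extend $\tau_e$.

### 5.2 Datasets

We choose each design so that, for every $\theta$, all bits are exposed with probability at least $1/2$ over the order.

**Case (a).** Use one class with $L=k$ and thresholds $m_j=j$. Add $D-k$ identical blank documents, with a separate class label and padded with zeros. In every order, the prefix ending with the class field of the $j$th nonblank document exposes bit $j$.

Here $n=O(k\log D)$. The corpus is described by the positions and contents of its $k$ nonblank documents. Hence $R=O(k^2\log D)$ for any Solomonoff prior.

**Case (b).** Use $g$ classes, each holding $\rho$ consecutive secret bits, so that $k=g\rho$. Put $L=(g+1)^2\lceil2\ln(4g)\rceil$ and $D=gL$. All bits of class $i$ have threshold $iL/(g+1)$.

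Realize the shuffle by independent uniform arrival times in $[0,1]$. By Hoeffding's inequality, class $i$ reaches its threshold within $1/(2g+2)$ of time $i/(g+1)$, except with probability at most
$$
2\exp\big(-L/(2(g+1)^2)\big)\le1/(2g).
$$
With probability at least $1/2$, the classes therefore reach their thresholds in order. Bit $j$ is then exposed just before the first token at which the two possible $m_j$th values of $f_j$ differ. In this design $n=\Theta(\rho\log D)$ and $k=\Theta(nD^{1/3}/\log^{4/3}D)$.

**Case (c).** Use $D$ classes in increasing order, with $L=1$, all thresholds equal to $1$, and $\rho$ consecutive bits per class. Every bit is exposed, $n=\Theta(\rho)$, and $k=D\rho=\Theta(nD)$.

### 5.3 Results and Analysis

**Proof of Theorem 7.** It remains to obtain $G\le0$ and disagreement $\Omega(k)$ in every design. Start from the Solomonoff prior $M$ of a universal machine.

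*Choosing the dataset.* Fix a design. Let $z_j$ be the prefix of $X$ that exposes bit $j$, if there is one. Define
$$
u(\theta)=\mathbb E\Big[\frac{M(X)}{A(X)}+\frac1k\sum_{j=2}^k\frac{M(z_j)}{A(z_j)}\Big],
$$
where the expectation is over the order and missing terms count as zero. This function is enumerable, uniformly in the design.

Let $i_0$ be the least integer with $M(\tau_e)>2^{-i_0}$, and put $\beta=2^{-i_0}$. Then $\beta\le1/2$ and $M(\tau_e)\le2\beta$. Every prefix-free set of extensions of $\tau_e$ has $M$-mass at most $2\beta$. So the average of $u$ over $\theta$ is at most $4\beta$.

Call $\theta$ a *candidate* if $w_j\ne w_{j+1}$ for at least half of the indices $2\le j\le k-1$. At least half of all $\theta$ are candidates, and fewer than half have $u(\theta)>8\beta$. Among the candidates with $u(\theta)\le8\beta$, choose $\theta^*$ with the lexicographically least secret $w^*$. Our dataset is that of $\theta^*$.

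*Building the prior.* Say that $w$ is *passed at level $i$* if every candidate with secret at most $w$ has $u(\theta)>8\cdot2^{-i}$. The passed secrets form an enumerable initial segment of $\{0,1\}^k$. At level $i_0$ this segment is exactly $\{w:w<w^*\}$.

Let $A_{e,i}(z)$ be the probability under $A_e$ that the corpus begins with $z$ and its secret is passed at level $i$. Both $A_e$ and $A_{e,i}$ are zero beyond the length of the corpus. Set
$$
V=\sum_e\ \sum_{i:\,M(\tau_e)>2^{-i}}2^{-i-2}\,(A_e+A_{e,i}),\qquad M'=(1-\varepsilon)V+\varepsilon M,\qquad\varepsilon=2^{-16}.
$$
The semimeasure $V$ is enumerable, and its mass is at most $\sum_eM(\tau_e)\le1$. Thus $M'$ is a universal mixture. On nonempty strings, universal mixtures are exactly the Solomonoff priors of universal machines (Wood, Sunehag and Hutter, 2013).

For $z$ extending $\tau_e$ with $A(z)>0$,
$$
V(z)=\frac\beta2\,A(z)\,\mathbb E_A[1+\varphi(w)\mid z],\qquad
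\varphi(w)=\sum_{i\ge i_0}2^{i_0-i-1}\,\mathbf 1[w\text{ is passed at level }i]. \tag{5}
$$
Here $0\le\varphi\le1$, and $\varphi(w)-\frac12\mathbf 1[w<w^*]$ is nonincreasing in $w$.

*The excess loss.* By Jensen's inequality, (5) and $u(\theta^*)\le8\beta$,
$$
G=\mathbb E\log\frac{M'(X)}{A(X)}\le\log(\beta+8\varepsilon\beta)\le0 .
$$

*The disagreement.* Call $j\in\{2,\dots,k-1\}$ *good* if it is exposed, $w^*_j\ne w^*_{j+1}$, and $M(z_j)\le256\beta A(z_j)$. By Markov's inequality, the expected number of exposed indices violating the last condition is at most $k/32$. The expected number of good indices is therefore at least
$$
\frac{k-2}4-\frac k{32}\ge\frac k{16}.
$$

Fix a good $j$. Let $\varphi_v$ be the average of $\varphi$ over the secrets beginning with $w^*_1\cdots w^*_{j-1}v$. Since $w^*_jw^*_{j+1}$ is $01$ or $10$, the fraction of these secrets lying below $w^*$ is larger for $v=0$ than for $v=1$ by at least $1/2$. Hence $\varphi_0-\varphi_1\ge1/4$.

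Consider the blocks after $z_j$ that imply $w_j=0$. The learner gives them probability $1/2$. By (5), $V$ gives them conditional probability
$$
\frac{1+\varphi_0}{2+\varphi_0+\varphi_1}\ge\frac12+\frac1{32}.
$$
In the normalized prediction of $M'$, the part coming from $M$ has weight at most
$$
\frac{\varepsilon M(z_j)}{(1-\varepsilon)V(z_j)}\le1024\,\varepsilon=\frac1{64}.
$$
So the block predictions $p$ of $A$ and $q$ of $M'$ satisfy $\mathrm{TV}(p,q)\ge1/64$. By (1), this proves (b) and (c).

For (a), fix a history $x$. Let $s$ and $s'$ be the probabilities that $A$ and $\hat M'_{\rm doc}$ give to the next document beginning with $\tau_e$ and the nonblank class label. Let $p$ and $q$ be their conditional laws for the rest of that document. By (1), the divergence at $x$ is at least
$$
\big\|\sqrt{s}\sqrt p-\sqrt{s'}\sqrt q\big\|^2\ge s\big(1-\langle\sqrt p,\sqrt q\rangle^2\big)\ge s\,\mathrm{TV}(p,q)^2 .
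$$
Under $A$ the order is independent of $\theta$. So $s$ is also the true probability, given $x$, that the shuffle produces a nonblank document next. Summing over histories shows that $\mathrm{Dis}^{\rm doc}_{1/2}$ is at least $64^{-2}$ times the expected number of good indices. This proves (a). ∎

> **Takeaway 3.** On data in a fixed order, a simple model can match Solomonoff's code length and still predict differently on a constant fraction of the tokens. Shuffling rules this out.

## 6 Conclusion

The step from compression to Solomonoff induction proposed by Wan and Mei fails for general sequences, but it is valid for every shuffled dataset. There, a learner's excess loss measures its divergence from Solomonoff's next-token predictions, even while both predictors are still learning. For whole documents, the worst-case disagreement left unexplained by the loss is $\sqrt R$ up to logarithmic factors.

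## Appendix

### A Limitations

Our results relate disagreement to excess loss. They do not show that any practical training method makes the excess loss small, and we give no bound on the running time needed by the finite ensembles of Section 4.3. The bounds hold in expectation over the order and are cumulative over positions.

The upper bounds hold for every Solomonoff prior, while the lower bounds are proved for one. The document-level bound is optimal up to logarithms, but we have not settled the token-level exponent. For a learner with $G\le0$ and $K(A)=O(\Lambda)$, the worst-case value of $\mathrm{Dis}^{\rm tok}_{1/2}$ lies between $nD^{1/3}$ and $nD^{1/2}$, up to logarithmic factors.

### B Two Lemmas about the Solomonoff Prior

**Proof of Lemma 3.** Assume that $\mathcal L(Q)$ is finite. Let $p$ describe $Q$, and put $N=M_p$ as in (F2). Write $\ell_N$ for the learning curve of $N$, and put
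$$
q(t)=\mathbb E[-\log Q(X_{t+1}\mid X_{1:t})].
$$

*Step 1: freezing a prediction.* For each pair $t\ge0$, $b\ge1$ with $t+b\le D$, give the string $xy_1\cdots y_b$, where $x\in\mathcal X^t$ and $y_i\in\mathcal X$, the weight
$$
D^{-2}\,2^{-h}\,N(x)\sum_a\prod_{i=1}^bS(y_i\mid x,a).
$$
Add the weights over all pairs $(t,b)$. They are enumerable from $p$ and total at most $1$. By (F2), keeping only the correct advice for $x$,
$$
N(xy_1\cdots y_b)\ge c\,D^{-2}\,2^{-h}\,N(x)\prod_{i=1}^bQ(y_i\mid x).
$$
By exchangeability, $(X_{1:t},X_{t+i})$ has the same law as $(X_{1:t},X_{t+1})$. Taking logarithms and expectations gives, for some $\Delta=O(h)$,
$$
\frac1b\sum_{s=t}^{t+b-1}\ell_N(s)\le q(t)+\frac\Delta b. \tag{6}
$$

Every nonincreasing probability vector $\pi$ on $\{t,\dots,D-1\}$ is a mixture of uniform distributions on intervals $\{t,\dots,t+b-1\}$. The mean of $1/b$ in this mixture is $\pi(t)$. Averaging (6) therefore gives
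$$
q(t)\ge\sum_{s=t}^{D-1}\pi(s)\,\ell_N(s)-\Delta\,\pi(t). \tag{7}
$$

*Step 2: choosing the block lengths.* Fix $\varepsilon\in(0,1]$ and let $H=\sum_{i=1}^D1/i$. Define
$$
\gamma_s=\frac{1-\varepsilon}{1+\varepsilon s},\qquad
P_{t,s}=\prod_{j=t}^{s-1}(1-\gamma_j),\qquad
\pi_t(s)=\gamma_sP_{t,s}+\frac{P_{t,D}}{D-t}\quad(t\le s<D).
$$
Each $\pi_t$ is nonincreasing. It sums to $1$ because $\gamma_sP_{t,s}=P_{t,s}-P_{t,s+1}$.

The sums $\sigma_s=\sum_{t\le s}P_{t,s}$ satisfy $\sigma_0=1$ and $\sigma_{s+1}=(1-\gamma_s)\sigma_s+1$. By induction, $\sigma_s=1+\varepsilon s$. The total weight placed on time $s$ is thus
$$
\omega_s=\sum_{t\le s}\pi_t(s)=1-\varepsilon+\sum_{t\le s}\frac{P_{t,D}}{D-t}.
$$
These weights are nondecreasing, lie in $[1-\varepsilon,\,1+H]$, and sum to $D$. Also $\sum_t\pi_t(t)\le H/\varepsilon+H\le2H/\varepsilon$. Summing (7) over $t$ with $\pi=\pi_t$ yields
$$
\mathcal L(Q)\ge\sum_s\omega_s\ell_N(s)-2\Delta H/\varepsilon. \tag{8}
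$$

*Step 3: returning to $M$.* By (F2), for every $t$,
$$
\sum_{s=t}^{D-1}\big(\ell(s)-\ell_N(s)\big)=\mathbb E\log\frac{N(X)}{M(X)}+\mathbb E\log\frac{M(X_{1:t})}{N(X_{1:t})}\le\kappa+O(1).
$$
Since $\omega$ is nonnegative and nondecreasing, summation by parts gives
$$
\sum_s\omega_s\big(\ell(s)-\ell_N(s)\big)\le(1+H)(\kappa+O(1)).
$$
With $\ell_*=\min_s\ell(s)$, we also have
$$
\sum_s\omega_s\ell(s)=D\ell_*+\sum_s\omega_s\big(\ell(s)-\ell_*\big)\ge D\ell_*+(1-\varepsilon)R=\mathcal L(M)-\varepsilon R .
$$
Combining these two bounds with (8),
$$
\mathcal L(Q)\ge\mathcal L(M)-\varepsilon R-2\Delta H/\varepsilon-(1+H)(\kappa+O(1)).
$$
Take $\varepsilon=\sqrt{\Delta H/R}$ if $R\ge\Delta H$, and $\varepsilon=1$ otherwise. Since $H=O(\Lambda)$ and $\Delta=O(h)$, the lemma follows. ∎

> **Lemma 8 (The Ensemble Matches the Solomonoff Code Length).** For every distribution $\mu$ on $\mathcal X$ and $X\sim\mu^D$, we have $\mathbb E\log\big(M(X)/\xi(X)\big)\le O(\Lambda)$.

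**Proof.** Put $T=nD$ and $a=\lceil3\Lambda\rceil$. For integers $1\le j\le3T$ and $1\le k\le T+O(1)$, enumerate
$$
S_k=\{x\in\mathcal X^D:M(x)>2^{-k}\},
$$
which has fewer than $2^k$ elements. In parallel, search repeatedly through all models $P$. Whenever at least $2^{j-a}$ enumerated, unmarked elements satisfy $P^D(x)>2^{-j}$, output $P$ and mark those elements. The marks are kept separately for each pair $(j,k)$.

At most $2^{k-j+a}$ models are output. Each is specified by its position in the output list, so it has $K(P)\le k-j+O(\Lambda)$. Every marked $x$ therefore satisfies $\xi(x)\ge2^{-k-O(\Lambda)}$.

In the end, fewer than $2^{j-a}$ unmarked $x\in S_k$ have $\mu^D(x)>2^{-j}$. Otherwise a rational $P$ close enough to $\mu$ would cause another output. Hence the unmarked $x\in S_k$ with $2^{-j}<\mu^D(x)\le2^{1-j}$ have total probability at most $2^{1-a}$.

For each corpus $x$, choose $k$ and $j$ with $2^{-k}<M(x)\le2^{1-k}$ and $2^{-j}<\mu^D(x)\le2^{1-j}$. By (F1), $k$ is in the stated range. The event $j>3T$ has probability at most $2^{-2T}$. A union bound over the $O(T^2)$ pairs shows that $X$ is marked for its own pair except with probability $O(1/T)$.

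When $X$ is marked, $\log(M(X)/\xi(X))\le O(\Lambda)$. In all cases this logarithm is at most $T+O(\Lambda)$, because $\xi$ contains the uniform model. Taking expectations proves the lemma. ∎
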